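# INTERIOR HÖLDER ESTIMATES INDEPENDENT OF THE RESIDUAL STIFFNESS FOR A PLANAR FRACTURE PROPAGATION MODEL IN OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an interior Hölder estimate for the phase-field in the time discrete Ambrosio–Tortorelli model of fracture in planar linearized elasticity. It holds for every solution of the Euler–Lagrange equations with Hölder continuous initial phase-field. Neither the exponent nor the constant depends on the residual stiffness $\kappa$ or on the loads, and no viscosity is needed. Under the exact irreversibility constraint, the constant is also independent of the number of time steps. Under penalization, it can be taken independent of either the number of steps or the penalty parameter. This allows us to let $\kappa\to0$ along feasible points of bounded cost in a control problem of tracking type. The limit has a relatively closed, traction-free crack and a $C^1$ displacement outside it. For isotropic materials with Lamé constants $\lambda>2\mu$, we show that a uniform Hölder exponent cannot exceed $\frac12+\frac\mu\lambda$, even at bounded energy.

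**Mathematics Subject Classification.** 35B65, 35J70, 49J20, 74R10.

*Keywords and phrases:* Phase-field fracture, complete damage, uniform regularity, optimal control.

## 1. Introduction

This paper concerns the role of the residual stiffness in the optimal control of phase-field fracture. We take the model problem of Hehl and Neitzel [1], with $N$ time steps instead of one. Boundary forces $q^i$ drive displacements $u^i$ and phase-fields $\varphi^i$ on a planar domain $\Omega$, and the task is

$$
\begin{cases}\ \min\ J(q,u):=\displaystyle\sum_{i=1}^N\Big(\frac12\|u^i-u_d^i\|^2_{L^2(\Omega)}+\frac\alpha2\|q^i\|^2_{L^2(\Gamma)}\Big),\\[1mm] \ \text{subject to } q^i\in Q_{\rm ad}\text{ and }(\mathrm{EL}_\kappa).\end{cases}\tag{NLP$_\kappa$}
$$

The system $(\mathrm{EL}_\kappa)$ is written out in Section 2. It expresses that $(u^i,\varphi^i)$ is a critical point of

$$
\int_\Omega\Big(\frac{g(\varphi)}2\,\mathbb Ce(u):e(u)+\frac\varepsilon2|\nabla\varphi|^2+\frac{(1-\varphi)^2}{2\varepsilon}+\frac\eta2(\varphi-\varphi^{i-1})^2+\frac\gamma4[(\varphi-\varphi^{i-1})^+]^4\Big)-\int_\Gamma q^i\cdot u,
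$$

where $g(\varphi)=(1-\kappa)\varphi^2+\kappa$. This is the energy of [2, 3], with a viscosity $\eta$ and a penalty $\gamma$ on healing. We also admit the exact constraint $\varphi\le\varphi^{i-1}$, denoted by $\gamma=\infty$. The parameter $\kappa$ gives broken material an artificial stiffness so that the elasticity system stays uniformly elliptic. It is meant to be negligible.

We recall what is known for $(\mathrm{NLP}_\kappa)$. Existence and first-order conditions were studied in [4], the limit $\gamma\to\infty$ in [5], second-order conditions in [6], and the SQP method in [1]. All these works keep $\kappa$ fixed. They rest on the $W^{1,p}$-theory of Gröger type [7, 8], which places the driving force $\mathbb Ce(u):e(u)$ in $L^{p/2}$ for some $p>2$ and thereby makes $\varphi$ continuous. This exponent tends to $2$ as $\kappa\to0$. What remains is an $L^1$ bound for $\Delta\varphi$, which allows $\varphi$ to drop from almost $1$ to $0$ in arbitrarily small holes.

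We show that solutions have no such holes in the interior of $\Omega$. Our main result, Theorem 5.2, provides $\theta_0>0$, depending only on $\mathbb C$, such that for $\theta\le\theta_0$, $\varphi^0\in C^{0,\theta}(\overline\Omega)$ and $\Omega'\Subset\Omega$, all solutions satisfy

$$
\|\varphi^i\|_{C^{0,\theta}(\Omega')}+\|\nabla\varphi^i\|_{L^{2+\theta}(\Omega')}+\|\varphi^ie(u^i)\|_{L^{2+\theta}(\Omega')}+\|(\varphi^i)^{1/\theta}e(u^i)\|_{L^\infty(\Omega')}\le K.\tag{1.1}
$$

The constant $K$ is independent of $\kappa$ and of the controls. For $\gamma=\infty$ it is independent of $N$, and for $\gamma<\infty$ it involves $\gamma$ and $N$ only through a bound for $\min(\gamma,N)$. We assume no minimality, uniqueness or energy bound, and $\eta=0$ is allowed. Theorem 6.1 uses (1.1) to pass to the complete damage limit $\kappa\to0$. Theorem 7.1 shows that a uniform Lipschitz estimate is false in general, because of a singularity of cavitation type.

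To our knowledge, no modulus of continuity independent of $\kappa$ was available for this model in elasticity. For scalar $u$ and fixed $\kappa$, smoothness of critical points was proved in [9], and a parabolic counterpart in [10]. The limit $\varepsilon\to0$ of globally minimizing evolutions in planar elasticity is treated in [11]. In the theory of complete damage, [12, 13] identify limit stresses and energies, but not displacements. In [14], displacements are recovered by means of a gradient term whose growth exponent exceeds the dimension, so that continuity is built into the energy. In (1.1), this degree of integrability follows from the equations with the usual quadratic term.

The proof has three parts.

1. The phase-field is subharmonic up to a bounded term. On each scale it therefore either decays or is close to a constant, a dichotomy in the spirit of [15]. In the second case, Korn's inequality for functions with a small jump set [16, 17] permits hole filling [18] although the coefficient degenerates. This gives a power decay of the elastic energy.
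2. A Pohozaev identity, which for planar elasticity is the conservation law of the $M$-integral, excludes small holes. Such identities are a classical tool for harmonic maps [19]. We evaluate ours with the kernel symmetrization known from vortex sheets [20].
3. The multiplier of the irreversibility constraint spoils this identity. We circumvent it with a minimum principle that passes from one time step to the next without loss. The estimate is closed by rescaling where a Hölder seminorm is almost attained, a device used for competition systems in [21].

Our estimates are interior and two-dimensional. We do not identify the conditions satisfied by the limit phase-field on $\partial\Omega$ and on its zero set. Accordingly, we do not claim that limits of optimal controls solve a control problem posed directly at $\kappa=0$, nor that the SQP convergence radius of [1] is uniform in $\kappa$.

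The paper is organized as follows. Section 2 fixes the setting, and Section 3 collects tools. Section 4 treats a single time step. Section 5 contains the proof of (1.1), Section 6 the limit $\kappa\to0$, and Section 7 the bound on the exponent. Two auxiliary proofs are placed in the appendix.

## 2. Problem setting and assumptions

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain with $\partial\Omega=\Gamma\,\dot\cup\,\Gamma_D$, where $\Gamma_D$ has positive length. We set

$$
V_u:=\{v\in H^1(\Omega;\mathbb R^2)\mid v=0\text{ on }\Gamma_D\},\qquad V_\varphi:=H^1(\Omega)\cap L^\infty(\Omega),\qquad Q:=L^2(\Gamma;\mathbb R^2).
$$

The set $Q_{\rm ad}\subset Q$ is closed and convex, $u_d^i\in L^2(\Omega;\mathbb R^2)$, and $\alpha>0$. The tensor $\mathbb C$ is constant, symmetric and positive definite on symmetric matrices. We write $e(u)$ for the symmetric gradient and $W(u):=\mathbb Ce(u):e(u)$. The parameters satisfy $\varepsilon>0$, $\eta\ge0$, $\kappa\in(0,\frac12]$ and $\gamma\in[0,\infty]$.

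**Assumption 2.1** (Initial phase-field)**.** We have $\varphi^0\in V_\varphi\cap C^{0,\theta}(\overline\Omega)$ for some $\theta\in(0,1)$, and $0\le\varphi^0\le1$.

The assumption persists when $\theta$ is decreased, and it covers the data used in [1]. With $(\cdot,\cdot)$ the inner product of $L^2(\Omega)$, put

$$
\langle A^i,w\rangle:=\varepsilon(\nabla\varphi^i,\nabla w)-\tfrac1\varepsilon(1-\varphi^i,w)+\eta(\varphi^i-\varphi^{i-1},w)+(1-\kappa)\int_\Omega\varphi^iW(u^i)\,w .
$$

A *solution* of $(\mathrm{EL}_\kappa)$ consists of pairs $(u^i,\varphi^i)\in V_u\times V_\varphi$ with $0\le\varphi^i\le1$, for $i=1,\dots,N$, such that

$$
(g(\varphi^i)\mathbb Ce(u^i),e(v))=(q^i,v)_Q\qquad\forall v\in V_u,\tag{2.1}
$$

and, for $\gamma<\infty$ and $\gamma=\infty$ respectively,

$$
\langle A^i,w\rangle+\gamma([(\varphi^i-\varphi^{i-1})^+]^3,w)=0\qquad\forall w\in V_\varphi,\tag{2.2}
$$

$$
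\varphi^i\le\varphi^{i-1},\qquad\langle A^i,w\rangle\ge0\qquad\forall w\in V_\varphi\text{ with }\varphi^i+w\le\varphi^{i-1}.\tag{2.3}
$$

For a *local solution* we drop the boundary condition on $u^i$ and use only compactly supported test functions. Every solution, for any control, is a local solution.

We write $B_r(x)$ for open discs, $B_r:=B_r(0)$, and $[\cdot]_\theta$ for the Hölder seminorm. In Sections 3–5, the constants $c,C>0$ depend only on $\mathbb C$, and $C_\theta$ depends also on $\theta$.

## 3. Preliminary results for $(\mathrm{EL}_\kappa)$

### 3.1. The local form of the equations

We consider the system

$$
\operatorname{div}\big((k+\varphi^2)\mathbb Ce(u)\big)=0,\qquad\Delta\varphi=\varphi W(u)+\xi+f,\tag{3.1}
$$

with a number $k>0$, a bounded function $f$, and a Radon measure $\xi\ge0$. A *state* on a disc $B$ is a distributional solution of (3.1) near $\overline B$ such that $u\in C^1$ and $\varphi\in H^1$ is continuous and nonnegative.

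The system is invariant under scaling. For $r,m>0$, the pair $\big(u(x_0+r\,\cdot),\,\varphi(x_0+r\,\cdot)/m\big)$ is again a state, with $k$ replaced by $k/m^2$ and $\|f\|_\infty$ by $r^2\|f\|_\infty/m$.

The next lemma is only qualitative. Its standard proof is given in Appendix A.1.

**Lemma 3.1.** *Every local solution satisfies $\varphi^i\in C^{0,\theta}_{\rm loc}(\Omega)$ and $u^i\in C^1(\Omega;\mathbb R^2)$. The pair $(\sqrt{(1-\kappa)/\varepsilon}\,u^i,\varphi^i)$ solves (3.1) with $k=\kappa/(1-\kappa)$ and $|f|\le F:=\varepsilon^{-2}+\eta/\varepsilon$. If $\gamma<\infty$, then $\xi=\frac\gamma\varepsilon[(\varphi^i-\varphi^{i-1})^+]^3$. If $\gamma=\infty$, then $\xi$ vanishes on the open set $\{\varphi^i<\varphi^{i-1}\}$.*

We will use Schauder's estimate in the following form. Suppose that a state on $B_\ell(x)$ satisfies $m/4\le\varphi\le2m$ and $\ell^\theta[\varphi]_\theta\le m$ there. After rescaling, the coefficient $(k+\varphi^2)/(k+m^2)$ is uniformly positive and bounded in $C^{0,\theta}$, whatever the value of $k$. By Korn's inequality and [22], Chapter III, there is a rigid motion $a$ with

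$$
\sup_{B_{\ell/2}(x)}|\nabla(u-a)|^2+\ell^{2\theta}[\nabla u]^2_{\theta,B_{\ell/2}(x)}\le C_\theta\,\ell^{-2}\int_{B_\ell(x)}W(u).\tag{3.2}
$$

### 3.2. Subharmonic functions

For a continuous subharmonic function $h$, let $M(t):=\max_{\overline B_t}h$. This is a nondecreasing convex function of $\log t$, see [23].

**Lemma 3.2.** *Let $h$ be continuous and subharmonic near $\overline B_{8r}$. With $\nu:=\Delta h$ and $d:=M(8r)-M(r)$,*

$$
r^{-2}\int_{B_{4r}}(M(8r)-h)+\nu(B_{3r})+r^{-1}\int_{B_{2r}}|\nabla h|\le Cd .
$$

*Moreover, $h\ge M(8r)-Cd$ on $\partial B_\rho$ for some $\rho\in(r,2r)$.*

*Proof.* Let $r=1$. The function $w:=M(8)-h\ge0$ is superharmonic and equals $d$ at some $y\in\overline B_1$. The mean value inequality on $B_5(y)\supset B_4$ bounds the first term. Testing with a cutoff function then bounds the second.

On $B_3$, write $w$ as the logarithmic potential of $-\nu|_{B_3}$ plus a harmonic function. The potential has $W^{1,1}(B_3)$-norm at most $Cd$. Hence the harmonic part has $L^1(B_3)$-norm at most $Cd$, and the gradient bound follows. Finally, Fubini's theorem gives $\rho\in(1,2)$ with $\|w\|_{W^{1,1}(\partial B_\rho)}\le Cd$. □

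### 3.3. Korn's inequality on many circles

We use the following case of [17], Theorem 1.1. Let $D\subset\mathbb R^2$ be a bounded connected Lipschitz domain, and let $v\in SBV(D;\mathbb R^2)$ have approximate gradient in $L^2$ and a jump set $J_v$ of finite length. Then there are a rigid motion $a$ and a set $Z_0\subset D$, of perimeter at most $C_D\mathcal H^1(J_v)$ and area at most $C_D\mathcal H^1(J_v)^2$, such that

$$
\int_{D\setminus Z_0}|\nabla(v-a)|^2+|v-a|^2\le C_D\int_D|e(v)|^2.\tag{3.3}
$$

For a state we set $E(r):=\int_{B_r}\varphi^2W(u)$.

**Lemma 3.3.** *There is an absolute constant $\delta_0>0$ with the following property. Let a state on $B_{2r}$ satisfy, for some $m>0$,*

$$
\varphi\le2m\ \text{ on }B_{2r},\qquad\int_{B_{2r}}|\varphi-m|+r|\nabla\varphi|\le\delta_0mr^2.\tag{F}
$$

*Then there are a rigid motion $a$ and a measurable set $G\subset(r,2r)$ with $|G|\ge r/2$ such that*

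$$
\int_{\{|x|\in G\}}|\nabla(u-a)|^2+r^{-2}|u-a|^2\le Cm^{-2}\big(E(2r)-E(r)\big).
$$

*Proof.* By scaling, let $r=m=1$, and put $D:=B_2\setminus\overline B_1$. By (F) and the coarea formula, there is $s\in(\frac12,\frac34)$ such that $Z_1:=D\cap\{\varphi\le s\}$ has area and relative perimeter at most $C\delta_0$. Apply (3.3) to $v:=u\mathbf 1_{D\setminus Z_1}$. The right-hand side is at most $C(E(2)-E(1))$, and $Z:=Z_0\cup Z_1$ has area and relative perimeter at most $C\delta_0$.

Now slice $Z$ by circles. If a circle is neither essentially disjoint from $Z$ nor essentially contained in it, then $\mathbf 1_Z$ has variation at least $2$ along it. The radii of such circles have measure at most $C\delta_0$ by the perimeter bound. The radii of circles contained in $Z$ have measure at most $C\delta_0$ by the area bound. For small $\delta_0$, the remaining radii form the required set $G$. □

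## 4. Estimates for a single time step

### 4.1. Two test functions

**Lemma 4.1.** *Let a state on $B_{2r}$ satisfy (F). Then*

$$
\int_{B_r}(k+\varphi^2)W(u)\le C\Big(1+\frac k{m^2}\Big)\big(E(2r)-E(r)\big).\tag{4.1}
$$

*If moreover $\xi=0$, there is a vector field $X$ with Lipschitz constant at most $5$, $|X|\le2r$, $X(x)=x$ on $B_r$ and $X=0$ outside $B_{2r}$, such that*

$$
\Big|\int\varphi W(u)\,X\cdot\nabla\varphi\Big|\le C\Big(1+\frac k{m^2}\Big)E(2r).\tag{4.2}
$$

*Proof.* Take $a$ and $G$ from Lemma 3.3, and put

$$
w:=u-a,\qquad\sigma:=(k+\varphi^2)\mathbb Ce(u),\qquad\zeta(x):=\frac{|G\cap(|x|,\infty)|}{|G|}.
$$

Then $\zeta=1$ on $B_r$, $\zeta=0$ outside $B_{2r}$, and $|\nabla\zeta|\le\frac2r\mathbf 1_{\{|x|\in G\}}$ a.e. Testing $\operatorname{div}\sigma=0$ with $\zeta w$ gives

$$
\int\zeta\,\sigma:e(u)\le C(k+m^2)\int_{\{|x|\in G\}}|\nabla w|\frac{|w|}r ,
$$

which implies (4.1).

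If $\xi=0$, then $\Delta\varphi$ is bounded, so $\varphi\in C^1$ and $u\in H^2(B_{2r})$. Let $X:=\zeta x$ and test with $(\nabla w)X$. We have

$$
\sigma:\nabla\big((\nabla w)X\big)=\tfrac12(k+\varphi^2)X\cdot\nabla W(u)+\sigma:(\nabla w\nabla X),
$$

so an integration by parts yields

$$
\int\varphi W(u)\,X\cdot\nabla\varphi=\int\sigma:(\nabla w\nabla X)-\tfrac12\,\sigma:e(u)\operatorname{div}X .
$$

Insert $\nabla X=\zeta I+x\otimes\nabla\zeta$. In dimension two the terms containing $\zeta I$ cancel. The others are bounded by $C(k+m^2)|\nabla w|^2\mathbf 1_{\{|x|\in G\}}$, and Lemma 3.3 gives (4.2). □

### 4.2. Decay of the elastic energy

**Lemma 4.2.** *There is $\beta\in(0,\frac12]$, depending only on $\mathbb C$, such that every state on $B_1$ with $\varphi\le1$ and $|f|\le1$ satisfies $E(r)\le Cr^\beta$ for $r\le\frac18$.*

*Proof.* The function $h:=\varphi+|x|^2/4\le2$ satisfies $\Delta h\ge\varphi W(u)$. By Lemma 3.2,

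$$
E(r)\le CM(8r)^2\qquad\text{for }r\le\tfrac18.\tag{4.3}
$$

Under (F) we have $\varphi^2\le4m^2(k+\varphi^2)/(k+4m^2)$. Hence (4.1) gives $E(r)\le C(E(2r)-E(r))$ with $C$ independent of $k$. Thus there is $\tau<1$, depending only on $\mathbb C$, such that

$$
\text{(F)}\quad\Longrightarrow\quad E(r)\le\tau E(2r).\tag{4.4}
$$

Let $r_j:=8^{-j}$. Call $j$ good if $M(r_{j-1})\le(1+\delta)M(r_j)$ and $M(r_{j-1})\ge r_j$. For good $j$, with $r=r_j$ and $m=M(r_{j-1})$, Lemma 3.2 bounds the integral in (F) by $C(\delta+r_j)mr^2$. We fix absolute constants $\delta$ and $j_0$ so that (F) holds for all good $j\ge j_0$.

Let $n\ge j_0$. For the indices $n<j\le2n$, one of three cases occurs.

- Some $j$ satisfies $M(r_{j-1})<r_j$. Then $M(r_{2n})\le8^{-n}$.
- At least half satisfy $M(r_{j-1})>(1+\delta)M(r_j)$. Then $M(r_{2n})\le2(1+\delta)^{-n/2}$.
- At least half are good. Then $E(r_{2n})\le C\tau^{n/2}$ by (4.3) and (4.4).

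Using (4.3) in the first two cases, we obtain $E(r_{2n+1})\le Ce^{-cn}$. The claim follows since $E$ is monotone. □

### 4.3. Exclusion of small holes

The next result would be false for general subharmonic functions, as $(1+s\log|x|)^+$ shows for small $s>0$.

**Proposition 4.3.** *There is $\delta_1>0$, depending only on $\mathbb C$, such that every state on $B_1$ with*

$$
\xi=0,\qquad|f|\le\delta_1,\qquad\varphi\le1,\qquad\max_{\overline B_{1/8}}\varphi\ge1-\delta_1
$$

*satisfies $\varphi(0)\ge\frac34$.*

*Proof.* Write $\delta=\delta_1$, and set $h:=\varphi+\delta|x|^2/4$, $\nu:=\Delta h=(\varphi W(u)+f+\delta)\,dx$ and $n(r):=\nu(B_r)$. Since $M(1)-M(\frac18)\le2\delta$, convexity gives

$$
M(8r)-M(r)\le2\delta\qquad\text{for }r\le\tfrac18 .
$$

Suppose that $\varphi(0)<\frac34$, and choose $r_0\in(0,\frac18)$ with $M(r_0)=\frac34$. If $\delta$ is small, Lemma 3.2 shows that (F) holds for all $r\in[r_0,\frac18]$, with $m=M(8r)\in[\frac34,2]$. It also gives $n(\frac38)\le C\delta$. Together with Lemma 4.2, this yields

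$$
E(2r)\le C\min(\delta,r^\beta)\le C\delta^{1/2}r^{\beta/2}\qquad\text{for }r\le\tfrac1{16}.\tag{4.5}
$$

Put $s:=\min(\beta/4,1/200)$, and let $r$ maximize $n(t)t^{-s}$ over $t\in[r_0,\frac38]$. We claim that

$$
n(r)\le C\delta^{1/4}r^s.\tag{4.6}
$$

This is clear if $r\ge\frac1{16}$, so let $r<\frac1{16}$. If $k\ge1$, then (4.1) gives $\int_{B_r}W(u)\le CE(2r)$, and (4.6) follows from (4.5).

For $k<1$, take $X$ from Lemma 4.1 and consider

$$
I:=\int X\cdot\nabla h\,d\nu=\int\varphi W(u)\,X\cdot\nabla\varphi+\frac\delta2\int\varphi W(u)\,X\cdot x+\int(f+\delta)X\cdot\nabla h .
$$

The last two terms are at most $C\delta^2r^2$ by Lemma 3.2. Hence (4.2) and (4.5) give

$$
I\le C\delta^{1/2}r^{\beta/2}.\tag{4.7}
$$

For a lower bound, write $h=H+\frac1{2\pi}\int_{B_{3/8}}\log|\cdot-y|\,d\nu(y)$ with $H$ harmonic on $B_{3/8}$. By Lemma 3.2, $\int_{B_{1/4}}|\nabla H|\le C\delta$, so $|\nabla H|\le C\delta$ on $B_{1/8}\supset B_{2r}$. Symmetrizing the double integral, we find

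$$
I\ge\frac1{4\pi}\iint_{B_{3/8}\times B_{3/8}}\Phi\,d\nu\,d\nu-C\delta^2r,\qquad\Phi(x,y):=\frac{(X(x)-X(y))\cdot(x-y)}{|x-y|^2}.
$$

The kernel $\Phi$ equals $1$ on $B_r\times B_r$ and vanishes if both points lie outside $B_{2r}$. For $|x|<2r$ and $|y|\ge r$ it satisfies $|\Phi|\le20r/|y|$.

By the choice of $r$, we have $n(t)\le n(r)(t/r)^s$ for $r\le t\le\frac38$. Therefore $n(2r)\le2n(r)$ and

$$
\int_{B_{3/8}\setminus B_r}\frac r{|y|}\,d\nu(y)\le n(r)\int_1^\infty\frac{t^s-1}{t^2}\,dt=\frac s{1-s}\,n(r).
$$

It follows that

$$
\iint\Phi\,d\nu\,d\nu\ge\Big(1-\frac{80s}{1-s}\Big)n(r)^2\ge\tfrac12n(r)^2 .
$$

Comparison with (4.7) gives $n(r)^2\le C\delta^{1/2}r^{\beta/2}$, which proves (4.6).

Consequently $n(t)\le C\delta^{1/4}t^s$ on all of $[r_0,\frac38]$. The mean $\bar h(t)$ of $h$ over $\partial B_t$ thus satisfies

$$
\bar h(\tfrac18)-\bar h(r_0)=\int_{r_0}^{1/8}\frac{n(t)}{2\pi t}\,dt\le C\delta^{1/4}.
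$$

However, $\bar h(r_0)\le\frac34$, while $\bar h(\frac18)$ is at least the mean of $h$ over $B_{1/8}$, hence at least $1-C\delta$ by Lemma 3.2. This is a contradiction for small $\delta$. □

## 5. The Hölder estimate

### 5.1. Improvement of a large seminorm

We first show that a large Hölder bound improves itself by a fixed factor. The two cases below correspond to penalization and to exact irreversibility.

**Proposition 5.1.** *There is $\theta_0>0$, depending only on $\mathbb C$, and for each $\theta\in(0,\theta_0]$ there is $L_*=L_*(\mathbb C,\theta)\ge2$, with the following property. Let $L\ge L_*$, and let $(u^j,\varphi^j)$, $1\le j\le i$, be states on $B_1$ with*

$$
|f^j|\le1,\qquad\varphi^j\le1,\qquad[\varphi^j]_{\theta,B_1}\le L .
$$

*Let $[\varphi^0]_{\theta,B_1}\le\theta L$, and assume one of the following:*

- (P) *$i=1$ and $\xi^1=\gamma'[(\varphi^1-\varphi^0)^+]^3$ for some $\gamma'\in[0,\infty)$;*
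- (I) *$\varphi^j\le\varphi^{j-1}$, and $\xi^j$ vanishes on $\{\varphi^j<\varphi^{j-1}\}$, for $1\le j\le i$.*

*Then, for every $r>0$ with $S:=Lr^\theta\le4$,*

$$
\max_{\overline B_r}\varphi^i-\varphi^i(0)\le S/8.\tag{5.1}
$$

*Proof.* Since $r\le(4/L_*)^{1/\theta}$, a large $L_*$ ensures $e^{1/\theta}r\le\frac18$ and $r^2\le\theta S$. We take $\theta_0\le\beta/2$, and decrease $\theta_0$ and increase $L_*$ finitely many times below.

*Step 1: Slow growth.* For $1\le j\le i$ and $x\in B_{2r}$, let $M_x(t)$ be the maximum over $\overline B_t(x)$ of the subharmonic function $\varphi^j+|\cdot-x|^2/4$. Convexity in $\log t$ and the Hölder bound give

$$
M_x(8t)-M_x(t)\le\theta\log8\,\big(M_x(e^{1/\theta}t)-M_x(t)\big)\le C\theta S\qquad\text{for }t\le r.\tag{5.2}
$$

Apply Lemma 3.2 with $j=i$, $x=0$ and $t=r$. We obtain a radius $\rho\in(r,2r)$ and an absolute constant $C_1$ such that $m:=\max_{\overline B_r}\varphi^i-C_1\theta S$ satisfies

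$$
\varphi^i\ge m\ \text{ on }\partial B_\rho,\qquad\frac1{|B_{2r}|}\int_{B_{2r}}\varphi^i\ge m+4\theta S,\qquad\frac{\xi^i(B_{2r})}{|B_{2r}|}\le\frac{C_1\theta S}{r^2}.\tag{5.3}
$$

If $m\le S/16$, then (5.1) holds for small $\theta_0$ because $\varphi^i(0)\ge0$. So let $m>S/16$. On $B_\rho$ define

$$
b(x):=\sqrt\theta\,S\Big(1+\big(1-|x|^2/\rho^2\big)^\beta\Big),\qquad D(x):=\rho-|x| .
$$

For small $\theta_0$ we have $\sqrt\theta S\le b\le2\sqrt\theta S<m/4$. Since $\beta\le\frac12$, direct differentiation gives

$$
-\Delta b\ge\tfrac\beta2\sqrt\theta\,S\rho^{-\beta}D^{\beta-2}\ge\tfrac\beta8\sqrt\theta\,Sr^{-2}.\tag{5.4}
$$

*Step 2: A minimum principle.* Let $(u,\varphi)=(u^j,\varphi^j)$ and $O:=\{x\in B_\rho\mid\varphi<m-b\}$. We claim that

$$
\varphi\ge m\text{ on }\partial B_\rho\quad\text{and}\quad\xi^j\le C_1\theta Sr^{-2}\,dx\text{ on }O\qquad\Longrightarrow\qquad O=\emptyset.\tag{5.5}
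$$

We first show that $\varphi\ge m/2$ on $B_\rho$. Suppose $\varphi(x)<m/2$, and let $t$ be the largest radius with $\varphi\le\frac34m$ on $\overline B_t(x)$. This disc cannot meet $\partial B_\rho$. Hence it lies in $O$, we have $t<2r$, and the maximum of $\varphi$ on it equals $\frac34m$. By (5.2) and $S<16m$,

$$
\max_{\overline B_{t/8}(x)}\varphi\ge\tfrac34m-C\theta m,\qquad t^2|f^j+\xi^j|\le C\theta m\quad\text{on }B_t(x).
$$

Absorb $\xi^j$ into $f^j$ and rescale by $t$ and $\frac34m$. For small $\theta_0$, Proposition 4.3 gives $\varphi(x)\ge\frac9{16}m$, a contradiction.

Now let $x\in O$, so that $\frac m2\le\varphi(x)\le m$, and set $\ell:=128^{-1/\theta}D(x)$. Then $L\ell^\theta\le S/64<m/4$, so (3.2) applies on $B_\ell(x)$. Combining it with Lemma 4.2, rescaled to $B_{1/2}(x)$, we get $W(u)(x)\le C_\theta m^{-2}D(x)^{\beta-2}$. Therefore

$$
\Delta\varphi\le C_\theta S^{-1}D^{\beta-2}+(C_1+1)\theta Sr^{-2}\qquad\text{on }O.
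$$

By (5.4), the second term is at most $-\frac12\Delta b$ if $\theta_0$ is small. The same holds for the first term if $L_*$ is large, because $S^2=L^2r^{2\theta}\ge L_*^2r^\beta$.

Thus $\varphi-m+b$ is superharmonic on $O$. It is continuous, negative on $O$, and zero on $\partial O\subset B_\rho$. This forces $O=\emptyset$ and proves (5.5).

*Step 3: Control of the multiplier.* We show that $\varphi^i\ge m-b$ on $B_\rho$.

In case (P), the oscillation of $\varphi^0$ on $B_{2r}$ is at most $4\theta S$. By (5.3), every $x\in O$ satisfies

$$
\varphi^1(x)-\varphi^0(x)<m-\varphi^0(x)\le\frac1{|B_{2r}|}\int_{B_{2r}}(\varphi^1-\varphi^0).
$$

The function $t\mapsto\gamma'(t^+)^3$ is nondecreasing and convex. Jensen's inequality and (5.3) therefore give $\xi^1(x)\le C_1\theta Sr^{-2}$, and (5.5) applies.

In case (I), we have $\varphi^j\ge\varphi^i\ge m$ on $\partial B_\rho$ for all $0\le j\le i$. In particular, $\varphi^0\ge m-2\theta S\ge m-b$ on $B_\rho$. Suppose that $\varphi^{j-1}\ge m-b$ on $B_\rho$. Then $\varphi^j<\varphi^{j-1}$ on $\{\varphi^j<m-b\}$, so $\xi^j$ vanishes there, and (5.5) gives $\varphi^j\ge m-b$. Induction on $j$, always with the same barrier, proves the assertion.

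In both cases, the left-hand side of (5.1) is at most $(C_1\theta+2\sqrt\theta)S\le S/8$. □

### 5.2. The main result

**Theorem 5.2.** *Let Assumption 2.1 hold with $\theta\le\theta_0$, and let $\Omega'\Subset\Omega$. Then every local solution of $(\mathrm{EL}_\kappa)$ satisfies (1.1) for $i=1,\dots,N$.*

*If $\gamma=\infty$, the constant $K$ depends only on $\mathbb C,\theta,\varepsilon,\eta,\Omega,\Omega'$ and $[\varphi^0]_\theta$. If $\gamma<\infty$, it depends in addition on an upper bound for $\min(\gamma,N)$. In particular, it does not depend on $\kappa$ or on the controls.*

*Proof. Step 1: Hölder continuity.* Choose $R>0$ with $R^2F\le1$ and $2R\le\operatorname{dist}(\Omega',\partial\Omega)$. Rescale a disc of radius $R$ centered in $\Omega'$ to $B_1$. By Lemma 3.1, we obtain states with $|f^j|\le1$. With $d(x):=1-|x|$, set

$$
L_j:=\sup\Big\{\Big(\frac{d(x)}t\Big)^\theta\Big(\max_{\overline B_t(x)}\varphi^j-\varphi^j(x)\Big)\ \Big|\ x\in B_1,\ 0<t\le\frac{d(x)}2\Big\}.
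$$

These numbers are finite by Lemma 3.1, and $L_0\le R^\theta[\varphi^0]_\theta$. It suffices to bound them.

Suppose that $L:=L_i>0$, and choose $(x_0,t)$ for which the expression defining $L_i$ exceeds $L/2$. Rescale $B_{d(x_0)/2}(x_0)$ to $B_1$. In the new variables,

$$
[\varphi^j]_{\theta,B_1}\le\max(L_j,2)\qquad\text{for all }j .
$$

Indeed, for points at distance at most $\frac12$ this follows from the definition of $L_j$, and for the other pairs from $0\le\varphi^j\le1$. With $r:=2t/d(x_0)$ we also have

$$
1\ge\max_{\overline B_r}\varphi^i-\varphi^i(0)>\tfrac14Lr^\theta .
$$

Hence $Lr^\theta\le4$ and (5.1) fails, so the hypotheses of Proposition 5.1 cannot hold. We draw three conclusions.

- If $\gamma=\infty$, choose $i\ge1$ with $L_i$ maximal. Case (I) gives $\max_{j\ge1}L_j\le\max(L_*,L_0/\theta,2/\theta)$.
- If $\gamma<\infty$, case (P) for the pair $\varphi^{i-1},\varphi^i$ gives $L_i\le\max(L_*,L_{i-1}/\theta,2/\theta)$. The resulting bound depends on $N$ but not on $\gamma$.
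- If $\gamma<\infty$, we may instead absorb $\xi$ into $f$ and choose $R$ with $R^2(F+\gamma/\varepsilon)\le1$. Case (P), with $\gamma'=0$ and a constant in place of $\varphi^0$, gives $L_i\le L_*$ for all $i$.

This bounds the first term in (1.1).

*Step 2: The strain.* Let $K$ now denote generic constants with the stated dependence, and drop the index $i$. Fix $\Omega'\Subset\Omega''\Subset\Omega$ and use Step 1 on $\Omega''$. Testing (3.1) with a cutoff function shows that

$$
\int_{\Omega''}\varphi W(u)+|\Delta\varphi|(\Omega'')\le K.\tag{5.6}
$$

Let $x\in\Omega'$ with $m:=\varphi(x)>0$. Put $\ell:=m^{1/\theta}/K$, with $K$ so large that $B_{2\ell}(x)\subset\Omega''$ and $(2\ell)^\theta[\varphi]_{\theta,\Omega''}\le m/2$. A cutoff function on $B_{2\ell}(x)$ gives

$$
\int_{B_\ell(x)}\varphi W(u)\le K(m+\ell^2)\le Km .
$$

Hence $\int_{B_\ell(x)}W(u)\le K$, and (3.2) yields $|e(u)(x)|\le Km^{-1/\theta}$. This bounds the fourth term in (1.1). It also implies $|\varphi e(u)|^{2+\theta}\le K\varphi|e(u)|^2$, so (5.6) bounds the third.

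*Step 3: The gradient.* Let $\varphi_t$ be the convolution of $\varphi$ with a radial mollifier of width $t$, and let $z_t:=\nabla(\varphi_t-\varphi_{2t})$. Step 1 gives $\|z_t\|_{L^\infty(\Omega')}\le Kt^{\theta-1}$.

The difference of the two mollifiers is radial and has mean zero. It therefore equals $\Delta(\psi(\cdot/t))$ for a fixed $\psi\in C_c^\infty(\mathbb R^2)$, and (5.6) gives $\|z_t\|_{L^1(\Omega')}\le Kt$. Together, these bounds yield

$$
\|z_t\|_{L^{2+\theta}(\Omega')}^{2+\theta}\le Kt^{\theta^2}.
$$

Summation of the norms over small dyadic $t$ bounds the second term in (1.1). □

**Remark 5.3.** Let $\gamma=\infty$, $\eta=0$ and $\varphi^0\equiv1$. At points $x$ with $\operatorname{dist}(x,\partial\Omega)\ge2\varepsilon$ we can take $R=\varepsilon$, and obtain

$$
|\varphi^i(x)-\varphi^i(y)|\le C(|x-y|/\varepsilon)^{\theta_0}.
$$

If $\varphi^i(x)\le\frac12$, then $\varphi^i\le\frac34$ on $B_{c\varepsilon}(x)$. Thus no loading history creates an interior damage zone much smaller than the internal length, however small $\kappa$ is.

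## 6. The limit $\kappa\to0$ in $(\mathrm{NLP}_\kappa)$

We now consider feasible points of bounded cost. If $0\in Q_{\rm ad}$, any sequence of global minimizers has this property, since $q=0$, $u=0$ can be completed to a feasible point.

**Theorem 6.1.** *Let Assumption 2.1 hold, and let $N,\varepsilon,\eta$ be fixed. Let $\kappa_n\to0$ and $\gamma_n\to\gamma$ in $[0,\infty]$, and let $(q_n,u_n,\varphi_n)$ be feasible for the corresponding problems, with $\sup_nJ(q_n,u_n)<\infty$. Then, along a subsequence and for each $i$,*

$$
q_n^i\rightharpoonup q^i\in Q_{\rm ad}\ \text{ in }Q,\qquad u^i_n\rightharpoonup u^i\ \text{ in }L^2(\Omega),\qquad\varphi_n^i\to\varphi^i\ \text{ locally uniformly and in }H^1_{\rm loc}(\Omega).
$$

*The set $\Omega^i:=\{\varphi^i>0\}$ is open, $u_n^i\to u^i$ in $C^1_{\rm loc}(\Omega^i)$, and $\varphi_n^ie(u_n^i)$ converges in $L^2_{\rm loc}(\Omega)$ to $\mathbf 1_{\Omega^i}\varphi^ie(u^i)\in L^2(\Omega)$. The limit has the following properties.*

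1. *The unbroken material carries the entire load:*
$$
\int_{\Omega^i}(\varphi^i)^2\,\mathbb Ce(u^i):e(v)=(q^i,v)_Q\qquad\forall v\in V_u.\tag{6.1}
$$
2. *The crack $\Omega\setminus\Omega^i$ is traction-free. That is, the left-hand side of (6.1) is zero for every $v\in C^1(\Omega^i;\mathbb R^2)$ that is bounded, has bounded gradient and vanishes near $\partial\Omega$. Such $v$ may jump across the crack.*
3. *Condition (2.2), respectively (2.3), holds with $\kappa=0$ for test functions compactly supported in $\Omega^i$. If $\gamma=\infty$, then $\varphi^i\le\varphi^{i-1}$ on all of $\Omega$.*
4. *The Dirichlet condition holds in the following weak sense. For every unit vector $b$, the function $z:=\varphi^i\arctan(u^i\cdot b)$ satisfies $\partial_bz\in L^2(\Omega)$ and $(z,\partial_bw)=-(\partial_bz,w)$ for all $w\in C^1(\overline\Omega)$ vanishing on $\Gamma$.*

*Proof.* We omit the index $i$ where possible. Testing (2.2) or (2.3) with $w=-1$ and $w=-\varphi_n$ shows that

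$$
\int_\Omega\varphi_nW(u_n)+|\nabla\varphi_n|^2+\gamma_n[(\varphi^i_n-\varphi_n^{i-1})^+]^3\quad\text{is bounded},\tag{6.2}
$$

where the last term is absent if $\gamma_n=\infty$. The cost bound gives the weak convergence of $q_n$ and $u_n$.

Since $N$ is fixed, Theorem 5.2 applies uniformly in $n$, after decreasing $\theta$ if necessary. It gives the locally uniform convergence of $\varphi_n$. Testing $\Delta(\varphi_n-\varphi)$ with a cutoff function times $\varphi_n-\varphi$ and using (5.6), we obtain convergence in $H^1_{\rm loc}(\Omega)$.

By (3.2), (6.2) and the $L^2$-bound, $u_n$ is bounded in $C^{1,\theta}$ on compact subsets of $\Omega^i$ for large $n$. Hence it converges in $C^1_{\rm loc}(\Omega^i)$. For $\Omega'\Subset\Omega$, the $L^{2+\theta}$-bound and Vitali's theorem give the convergence of $\varphi_ne(u_n)$ in $L^2(\Omega'\cap\Omega^i)$. On $\Omega'\setminus\Omega^i$ we have $\varphi_n\to0$ uniformly, so $\varphi_ne(u_n)\to0$ in $L^2$ there by (6.2). Again by (6.2), both $\varphi_ne(u_n)$ and $\varphi_n^2e(u_n)$ also converge weakly in $L^2(\Omega)$.

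To prove (6.1), test (2.1) with $u_n$. Korn's inequality and the trace theorem show that $\kappa_nu_n$ is bounded in $V_u$. Because of the tracking term, $\kappa_nu_n\to0$ in $L^2(\Omega)$. Hence $\kappa_ne(u_n)\rightharpoonup0$, and we can pass to the limit in (2.1).

For the second property, let $\chi_t:=\min(1,(\varphi/t-1)^+)$. Then $\chi_tv\in H^1_0(\Omega;\mathbb R^2)$ is admissible in (6.1). The term containing $\nabla\chi_t$ is bounded by a multiple of

$$
\int_{\{t<\varphi<2t\}}\varphi|e(u)||\nabla\varphi| ,
$$

which tends to zero with $t$.

The third property is immediate for $\gamma<\infty$. For $\gamma=\infty$, (6.2) or the constraint itself gives $\varphi^i\le\varphi^{i-1}$. Let $w$ be admissible in (2.3) with compact support in $\Omega^i$, and put $w_t:=(w-t)^++\min(w,0)$ for $t>0$. For large $n$, uniform convergence gives $\varphi_n^i+w_t<\varphi_n^{i-1}$ on $\{w_t>0\}$. Therefore $\langle A^i_n,w_t\rangle\ge0$, whether $\gamma_n$ is finite or not. Now let $n\to\infty$ and then $t\to0$.

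Finally, $z_n:=\varphi_n\arctan(u_n\cdot b)\in H^1(\Omega)$ vanishes on $\Gamma_D$ and converges boundedly and pointwise to $z$. Moreover,

$$
|\partial_bz_n|\le\tfrac\pi2|\nabla\varphi_n|+\varphi_n|e(u_n)|
$$

is bounded in $L^2(\Omega)$. The fourth property follows by weak convergence. □

Under exact irreversibility, the time step may be refined simultaneously.

**Corollary 6.2.** *Let Assumption 2.1 hold, let $\gamma=\infty$, and let $\varepsilon,\eta$ be fixed. Consider local solutions with $\kappa_n\to0$ and $N_n\to\infty$, and set $\varphi_n(t):=\varphi_n^{\lceil tN_n\rceil}$ for $t\in[0,1]$. Along one subsequence, $\varphi_n(t)\to\varphi(t)$ locally uniformly in $\Omega$ for every $t$. The functions $\varphi(t)$ are locally Hölder continuous, uniformly in $t$, and the sets $\{\varphi(t)=0\}$ are relatively closed and nondecreasing in $t$.*

*Proof.* Apply Helly's theorem to the monotone functions $t\mapsto\varphi_n(t)(x)$, for $x$ in a countable dense set. Theorem 5.2 provides equicontinuity in $x$, uniformly in $n$ and $t$. □

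## 7. An upper bound for the Hölder exponent

For scalar $u$ and $f=\xi=0$, the analogue of (3.1) describes harmonic maps into the metric $d\varphi^2+(k+\varphi^2)\,du^2$. This metric has negative curvature. By the Bochner formula [24], the energy density is subharmonic, so bounded energy implies a local Lipschitz bound for $\varphi$ that is independent of $k$. In elasticity this is false.

Let $\mathbb Ce=2\mu e+\lambda(\operatorname{tr}e)I$ with $\lambda>2\mu>0$, and put

$$
\omega:=\frac\lambda{\lambda+2\mu},\qquad\theta_*:=\frac1{2\omega}=\frac12+\frac\mu\lambda<1 .
$$

For $N=1$, $\varphi^0\equiv1$ and $\varphi<1$, the equations take the form (3.1) with $\xi=0$ and $f=-F(1-\varphi)$. We look for radial solutions

$$
\varphi=\varphi(r),\qquad u=(\lambda+2\mu)^{-1/2}\,U(r)\,\frac xr,\qquad r=|x| .
$$

A dot denotes the derivative with respect to $t=\log r$. With $V:=\dot U$, system (3.1) becomes

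$$
\ddot\varphi=\varphi(U^2+V^2+2\omega UV)-Fr^2(1-\varphi),\qquad\frac d{dt}\big[(k+\varphi^2)(V+\omega U)\big]=(k+\varphi^2)(U+\omega V).\tag{7.1}
$$

In terms of $P:=\dot\varphi/\varphi$, $s:=\varphi^2/(k+\varphi^2)$ and $p:=Fr^2(1-\varphi)/\varphi$, this reads

$$
\dot P=U^2+V^2+2\omega UV-P^2-p,\qquad\dot U=V,\qquad\dot V=U-2sP(V+\omega U).\tag{7.2}
$$

For $s=1$ and $p=0$, the point $(P,U,V)=(\theta_*,\theta_*,0)$ is an equilibrium. It describes a cavity that opens at the origin, with $\varphi=r^{\theta_*}$.

**Theorem 7.1.** *Let $\mathbb C$ be as above, let $N=1$ and $\varphi^0\equiv1$, and fix $\varepsilon,\eta,\gamma$. There are $R,K>0$ such that, for all small $\kappa$, $(\mathrm{EL}_\kappa)$ has a local solution on $B_R$ with*

$$
\|u\|_{L^\infty(B_R)}+\int_{B_R}|\nabla\varphi|^2+g(\varphi)W(u)\le K,\qquad\varphi(0)\le K\sqrt\kappa,
$$

$$
K^{-1}|x|^{\theta_*}\le\varphi(x)\le K|x|^{\theta_*}\qquad\text{for }K\kappa^\omega\le|x|<R .
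$$

*In particular, for $\theta>\frac12+\frac\mu\lambda$ there is no interior $C^{0,\theta}$-bound independent of $\kappa$.*

*Proof.* Constants in this proof are independent of $k$. The linearization of (7.2) at the equilibrium has the characteristic polynomial $(y+2\theta_*)(y^2+2\theta_*y+1)$, whose roots have negative real part. Let $z:=(P-\theta_*,U-\theta_*,V)$. There are therefore a Euclidean norm $\|\cdot\|$ and constants $c_1,C_1,\delta>0$ such that $\|z\|\le\delta$ implies

$$
\frac d{dt}\|z\|\le-c_1\|z\|+C_1(1-s+|p|),\qquad\frac{\theta_*}2\le P\le1.\tag{7.3}
$$

Fix $\delta'\in(0,\frac12)$ with $4C_1\delta'<c_1\delta$.

Put $\rho:=k^\omega$, so that $\sqrt k=\rho^{\theta_*}$. Let $(\varphi,U)$ be the solution of (7.1) that is regular at the origin, with $\varphi(0)=\sqrt k$ and $U'(0)=1/\rho$; see Appendix A.2. In the variables $r/\rho$ and $\varphi/\sqrt k$, it solves the system with $k=1$ and a source of order $\rho^{2-\theta_*}$. As $k\to0$, it thus converges on bounded intervals to the solution of Lemma A.1.

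By that lemma, we can fix $T$ such that for all small $k$, at $r_1:=\rho e^T$,

$$
\|z\|<\delta/2,\qquad1-s<\delta',\qquad K^{-1}r_1^{\theta_*}\le\varphi\le Kr_1^{\theta_*}.
$$

On $B_{r_1}$ we have $0<\varphi\le K\sqrt k$ and $|U|\le K$, and the energy is at most $Kk$.

Continue the solution beyond $r_1$ as long as

$$
\|z\|\le\delta,\qquad\varphi\le\tfrac12,\qquad Fr^2/\varphi\le\delta'.
$$

In this range $s$ increases and $0\le p\le\delta'$. By (7.3), the first condition never becomes active. Moreover, $k/\varphi^2\ge1-s$ decays exponentially in $t$ at a rate of at least $\theta_*$, and $Fr^2/\varphi\ge p$ grows at a rate of at least $1$. Hence $\int(1-s+p)\,dt\le K$ over this range, and (7.3) gives $\int\|z\|\,dt\le K$.

Integrating $P-\theta_*$ yields $K^{-1}r^{\theta_*}\le\varphi\le Kr^{\theta_*}$. Consequently, the other two conditions cannot become active before some radius $R$ independent of $k$. On $r_1\le r\le R$, the function $U$ is bounded and the energy density is at most $Kr^{2\theta_*-2}$, which is integrable. □

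We do not know the optimal exponent. The value $\frac12$ is of particular interest, because by scaling it corresponds to a pointwise bound for the stress $\varphi^2\mathbb Ce(u)$.

## Appendix A. Auxiliary results

### A.1. Proof of Lemma 3.1

All constants here may depend on $\kappa$ and on the solution. Dividing the phase-field equation by $\varepsilon$ gives (3.1). For $\gamma=\infty$, nonpositive test functions show that $\xi:=-A^i/\varepsilon$ is a nonnegative distribution, hence a measure.

We argue by induction on $i$. The inequalities of Caccioppoli and Korn, together with Gehring's lemma ([22], Chapter V), give $W(u^i)\in L^s_{\rm loc}$ for some $s>1$. A local Newtonian potential $\psi$ of $\varphi W(u)+f$ then lies in $W^{2,s}$ and is Hölder continuous.

For $\gamma<\infty$, the function $\varphi^i-\psi$ has a bounded Laplacian. For $\gamma=\infty$, it solves the obstacle problem for the Laplacian with obstacle $\varphi^{i-1}-\psi$. Solutions of this problem locally inherit any Hölder exponent in $(0,1)$ from the obstacle [25]. In both cases $\varphi^i$ is locally Hölder continuous.

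Schauder theory now gives $u^i\in C^1$. Hence $\psi\in C^1$, and repeating the argument yields $\varphi^i\in C^{0,\theta}_{\rm loc}$. For $\gamma=\infty$, small test functions of either sign are admissible on the open set $\{\varphi^i<\varphi^{i-1}\}$, so $\xi$ vanishes there. □

### A.2. Auxiliary results for Theorem 7.1

With $v:=U/r$ and $w:=v+rv'$, solutions of (7.1) that are regular at the origin are characterized by

$$
\varphi'(r)=\frac1r\int_0^r\varrho\big[\varphi(v^2+w^2+2\omega vw)-F(1-\varphi)\big]d\varrho,\qquad v'(r)=-\frac{2(1+\omega)}{r^3(k+\varphi^2)}\int_0^r\varrho^2\varphi\varphi'v\,d\varrho .
$$

After the first equation is inserted into the second, the contraction principle applies in $C^1$ on a short interval. For given $\varphi(0)$ and $v(0)$, we obtain a unique local solution, which depends continuously on the coefficients of the source term.

**Lemma A.1.** *For $k=1$ and $F=0$, the solution with $\varphi(0)=v(0)=1$ exists for all $r>0$. As $r\to\infty$, it satisfies $s\to1$ and $(P,U,V)\to(\theta_*,\theta_*,0)$.*

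*Proof.* By (7.1), the quantity $\dot\varphi^2+(1+\varphi^2)(V^2-U^2)$ is constant, and it vanishes as $t\to-\infty$. Since $\ddot\varphi>0$ initially and $\ddot\varphi\ge0$ thereafter, we have $\dot\varphi>0$, and therefore $|V|<U$. Thus $U$ grows at most exponentially in $t$, and the solution is global. The second equation in (7.1) also gives $V+\omega U>0$.

Put $y:=V/U\in(-\omega,1)$, $Z:=\sqrt s\,U$ and $G(y):=\sqrt{1-y^2}/(y+\omega)$. The function $G$ is strictly decreasing, with $G(0)=2\theta_*$. The conservation law reads $sP=Z\sqrt{1-y^2}$, so (7.2) gives

$$
\dot y=(y+\omega)\sqrt{1-y^2}\,\big(G(y)-2Z\big),\qquad\dot Z=Z\Big(y+\frac{\dot s}{2s}\Big),\qquad\frac{\dot s}{2s}=P(1-s).\tag{A.1}
$$

The nonnegative function

$$
\mathcal L:=\int_0^y\frac{\varrho\,d\varrho}{(\varrho+\omega)\sqrt{1-\varrho^2}}+2\Big(Z-\theta_*-\theta_*\log\frac Z{\theta_*}\Big)
$$

satisfies

$$
\dot{\mathcal L}=y\big(G(y)-G(0)\big)+(Z-\theta_*)\frac{\dot s}s\le(\mathcal L+C)\frac{\dot s}s.\tag{A.2}
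$$

Since $s$ increases within $[\frac12,1]$, Gronwall's lemma shows that $\mathcal L$ is bounded for $t\ge0$. Hence $Z$ stays in a compact subset of $(0,\infty)$, and $y$ stays away from $-\omega$. It also stays away from $1$, because $\dot y<0$ near $y=1$.

It follows that $P$ is bounded above and below by positive constants, and so $s\to1$. By (A.1), $\dot y$ and $\ddot y$ are bounded. By (A.2), $\int_0^\infty y(G(0)-G(y))\,dt<\infty$. Therefore $y\to0$, and then $\dot y\to0$. The first equation in (A.1) now gives $Z\to\theta_*$, which implies the claim. □
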